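# Global Exponential Nash Equilibrium Seeking in N-coalition Games with a Bi-Lipschitz Pseudo-gradient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nash equilibrium seeking in N-coalition non-cooperative games is studied without any monotonicity condition. Each agent measures its own local gradient and communicates over a connected graph inside its coalition. The coalitions' costs are convex in their own actions, the local gradients are Lipschitz, and the pseudo-gradient has a Lipschitz inverse. The agents share a clock, carry distinct labels, and know their total number and bounds on the constants of the game and the graphs. Under these conditions, a sampled-data strategy makes the Nash equilibrium globally exponentially stable, with an error proportional to the measurement noise. The Lipschitz inverse is necessary if this guarantee is to survive linear perturbations of the costs. In general, the period of the strategy is exponential in the number of agents. If the Jacobian of the pseudo-gradient is also Lipschitz, a second version converges from every initial state in polynomially many steps. The analysis uses a degree argument in place of any assumption on how the agents influence one another.

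**Key Words:** Nash equilibrium seeking; interacting coalitions; nonmonotone games; global exponential stability; topological degree

## 1 Introduction

In an N-coalition non-cooperative game, the agents of each coalition jointly minimize the sum of their costs, while the coalitions compete. Ye and Hu [1] introduced this model and solved it by combining dynamic average consensus with gradient play. They proved local exponential stability under diagonal dominance. They also proved exponential convergence from any prescribed bounded set, with a gain depending on that set, when the pseudo-gradient $\mathcal P$ satisfies

$$(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2 \tag{1}$$

for some $m>0$. This paper keeps their estimator and their messages, replaces the gradient play, and weakens (1) to

$$\|\mathcal P(\mathbf x)-\mathcal P(\mathbf x')\|\ge m\|\mathbf x-\mathbf x'\|. \tag{2}$$

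Condition (2) allows gradient play to move directly away from the equilibrium.

*Related Works:* Later work on coalition games covers interference graphs [2], gradient-free feedback [3], constraints [4, 5] and aggregative structure [6]. Its non-local results rest on conditions of monotonicity type. For ordinary games, Gadjov and Pavel [7] use (2) together with a limit on how far monotonicity is violated. Centrally coordinated path-following methods handle nonmonotone problems under nondegeneracy assumptions [8]. For players who do not know each other's costs, Hart and Mas-Colell [9] proved an impossibility result for smooth memoryless dynamics. Toonsi and Shamma [10] obtained local stability with game-dependent higher-order dynamics, and showed that no single rule in their class serves all games.

Several ingredients used below are known. Signaling through the plant is classical in decentralized control [11]. Dissatisfaction that spreads through payoffs drives trial-and-error learning [12, 13], where an *interdependence* assumption ensures that it can reach everyone. Sending bits by waves of activity comes from radio networks [14], logarithmic quantization from [15], and moving so as to produce a prescribed decrease of the residual from the global Newton method [16]. Here no interdependence is assumed, the agents have no common scale for their signals, and the signals must vanish at the equilibrium.

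All results assume connected coalition graphs, a common clock, distinct labels and known bounds on the constants. The contributions are as follows.

- For convex coalition costs with Lipschitz local gradients, (2) yields global exponential stability with a linear noise gain (Theorem 1). No second derivatives are needed. Conversely, (2) is necessary for this property to hold under all linear perturbations of the costs (Proposition 1).
- With local Lipschitz bounds only, semi-global and local versions hold. They cover every game treated by the two theorems of [1] (Corollary 1).
- If the hypotheses of Theorem 1 hold and the Jacobian is Lipschitz, the number of steps is polynomial in the number of agents and the bi-Lipschitz constant, linear in the initial error, and logarithmic in the inverse accuracy (Theorem 2).

Section 2 states the problem. Section 3 gives the strategy and the results, Section 4 an example, and Section 5 the conclusion. Proofs are in the Appendix.

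*Notations:* The maximum, Euclidean and sum norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$. For $u\in\mathbb R^n$ and $W\subseteq\{1,\dots,n\}$, the vector $u_W$ agrees with $u$ on $W$ and is zero elsewhere. The cube $\mathcal C_W(A)$ is $\{v: v=v_W,\ |v|\le A\}$. Powers of a number $R$ have integer exponents, possibly negative.

## 2 Problem Formulation

Coalition $i\in\{1,\dots,N\}$ has $m_i\ge1$ agents, and $n=\sum_i m_i\ge2$. Its agent $j$ chooses $x_{ij}\in\mathbb R$ and has the cost $f_{ij}(\mathbf x)$. The coalition minimizes $f_i=\sum_j f_{ij}$ over its action vector $\mathbf x_i$. The pseudo-gradient $\mathcal P$ stacks the vectors $\nabla_{\mathbf x_i}f_i$, and $F$ stacks the averages $\nabla_{\mathbf x_i}f_i/m_i$.

Agent $j$ of coalition $i$ measures $\nabla_{\mathbf x_i}f_{ij}(\mathbf x(t))+d_{ij}(t)$. The disturbance $d$ is measurable, and its entries are bounded in modulus by an unknown $\nu\ge0$. The agent communicates only with its neighbors in the graph $\mathcal G_i$ of its coalition. It need not observe any other action.

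**Assumption 1** *Every $\mathcal G_i$ is undirected and connected.*

**Assumption 2** *Each $\nabla_{\mathbf x_i}f_{ij}$ exists and is globally Lipschitz in $\mathbf x$. Each $f_i$ is convex in $\mathbf x_i$.*

**Assumption 3** *For some $m>0$, inequality (2) holds for all $\mathbf x,\mathbf x'$.*

Under Assumptions 2–3 there is an integer $\kappa\ge1$ with

$$\kappa^{-1}|\mathbf x-\mathbf x'|\le|F(\mathbf x)-F(\mathbf x')|\le\kappa|\mathbf x-\mathbf x'|. \tag{3}$$

The agents know $n$ and $\kappa$, share a clock, and carry distinct labels $a\in\{1,\dots,n\}$, which are also used as coordinate indices.

**Remark 1** *Condition (1) implies (2) by the Cauchy–Schwarz inequality. For a quadratic game, (2) says only that the Jacobian of $\mathcal P$ is nonsingular. The clock and the labels are requirements that the strategy of [1] does not have.*

## 3 Nash Equilibrium Seeking without Monotonicity

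### 3.1 Nash Equilibrium Seeking Strategy Design

The agents run the estimator of [1], which is based on [17]. With $a_i^{jl}$ the adjacency entries of $\mathcal G_i$,

$$\begin{aligned}\dot g_{ijk}&=-g_{ijk}-\sum_l a_i^{jl}\big(g_{ijk}-g_{ilk}+z_{ijk}-z_{ilk}\big)+\frac{\partial f_{ij}(\mathbf x)}{\partial x_{ik}}+d_{ijk},\\ \dot z_{ijk}&=\sum_l a_i^{jl}(g_{ijk}-g_{ilk}).\end{aligned} \tag{4}$$

Time is divided into *slots* of length $1/\delta$. To *play* a value in a slot, an agent moves to it at constant speed during the first half and stays there during the second half. The *reading* of agent $a=(i,j)$ is $g_{ijj}$ at the end of the slot. Set

$$\varepsilon=\frac1{600n^3\kappa^5},\qquad R=\frac{32\kappa^4}{\varepsilon},\qquad \Gamma=\frac{13n\kappa^2R}{\varepsilon}. \tag{5}$$

Fix a cap $\bar\rho$, which is a power of $R$ or $\infty$. For $y>0$, let $\ell(y)$ be the largest power of $R$ not exceeding $\min\{y,\bar\rho\}$, and let $\ell(0)=0$.

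There are two versions of the strategy, with different probe sets $U$.

- In **Rule I**, $U=\{v\in(\varepsilon/\kappa)\mathbb Z^n:|v|\le6\kappa^3\}$.
- In **Rule II**, $U$ consists of the $n$ standard unit vectors.

A *sweep* has one slot for each $v\in U$, in a fixed public order. The slots are grouped into *epochs*, the first starting at $t=0$. An epoch that starts at $\mathbf x=w$ has four steps.

**Step 1 (initial level).** For one slot, agent $a$ plays $w_a$ and obtains the reading $r_a$. It sets its *level* to $\rho_a=\ell(|r_a|)$, and sets $s_a=\operatorname{sign}r_a$ and $\hat u_a=0$.

**Step 2 (spreading the level).** There are $n$ sweeps, in which agent $a$ plays $w_a+\rho_av_a$. After sweep $k$, let $D_a$ be the largest distance between $r_a$ and a reading of that sweep. If $\ell(D_a/(4k\varepsilon))>\rho_a$, the agent adopts this larger level and sets $s_a=0$.

**Step 3 (choosing the move).** The levels are now frozen, and agents of level zero stay at $w_a$. This step is built from waves. A *wave at $u\in\mathbb R^n$* runs as follows.

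1. For one slot, agent $a$ plays $w_a+\rho_au_a$ and obtains the reading $r'_a$.
2. Certain agents, the *starters*, become awake. All others are asleep.
3. There are $n$ sweeps. Awake agents play $w_a+\rho_a(u_a+v_a)$ and sleeping agents play $w_a+\rho_au_a$. A sleeping agent wakes after sweep $k$ if a reading of that sweep differs from $r'_a$ by at least $4k\varepsilon\rho_a$.

*Rule I.* One wave is run at each $u\in U$ with $|u|\le2\kappa$. Agent $a$ is a starter if $|r'_a-r_a+\rho_as_a|>3\varepsilon\rho_a$. An agent that is still asleep when the wave ends sets $\hat u_a=u_a$.

*Rule II.* One further sweep is run as in Step 2, without changing levels. In the slot of the $b$th unit vector, agent $a$ subtracts $r_a$ from its reading, divides by $\rho_a$, and rounds to the nearest multiple $\hat B_{ab}$ of $\varepsilon$ in $[-\kappa,\kappa]$. Its *record* $(\hat B_{a1},\dots,\hat B_{an},s_a)$ is written as a binary word of fixed length $O(n\log(n\kappa))$.

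For each agent $b$ and each bit position, two waves are run at $u=0$. Agent $b$ starts the first if its bit is 0 and the second if its bit is 1. There are no other starters. Agent $a$ *accepts* a record from $b$ if it ends exactly one wave of each pair awake and the resulting word encodes a record. It then looks for $u\in\mathbb R^n$ with

$$|u|\le2\kappa,\qquad \Big|\sum_c\hat B_{bc}u_c+s_b\Big|\le6n\kappa\varepsilon\quad\text{for every accepted }b. \tag{6}$$

If this linear system is feasible, the agent takes any solution and sets $\hat u_a=u_a$.

**Step 4 (moving).** Agent $a$ plays $w_a^+=w_a+\rho_a\hat u_a$ for one slot. Only the actions and the state of (4) are carried into the next epoch.

### 3.2 Discussions on the Nash Equilibrium Seeking Strategy

The sums $\sum_j z_{ijk}$ are constant and do not affect $g$. After they are removed, the remaining state $\zeta$ of (4) obeys a linear system with a Hurwitz matrix $H$, driven by the measured gradients. For fixed $\mathbf x$ and $d=0$, its steady state $\zeta^q(\mathbf x)$ is a linear function of the local gradients, and its $g_{ijj}$ component is $F_{ij}(\mathbf x)$ (see Section 6.1).

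Let $e=\zeta-\zeta^q(\mathbf x)$, so that every reading of agent $a$ is within $\|e\|$ of $F_a(\mathbf x)$. Choose $L,c_0,\lambda>0$ with

$$\|\zeta^q(\mathbf x)-\zeta^q(\mathbf x')\|\le L|\mathbf x-\mathbf x'|,\qquad \|\exp(Ht)\|\le c_0\exp(-\lambda t).$$

Almost everywhere, $\dot e=He-\frac{d}{dt}\zeta^q(\mathbf x)+(d,0)$. In a slot with displacement $\Delta\mathbf x$, the variation of $\zeta^q(\mathbf x(t))$ is at most $L|\Delta\mathbf x|$ and occurs in the first half. Variation of constants gives

$$\|e_{\rm end}\|\le\theta\big(\|e_{\rm start}\|+|\Delta\mathbf x|\big)+c_1\nu,\qquad \theta=c_0(1+L)\exp\Big(-\frac{\lambda}{2\delta}\Big), \tag{7}$$

where $c_1$ depends only on the graphs. Inside the slot, the same bound holds with $c_0(1+L)$ in place of $\theta$. Define

$$\delta^*=\frac{\lambda}{2\log\big(2\Gamma c_0(1+L)\big)},$$

so that $\delta\le\delta^*$ gives $\theta\le1/(2\Gamma)$.

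The idea of an epoch is the following. Distinct levels differ by a factor of at least $R$, so agents below the top level act only as small noise. Step 2 raises to the top level everyone whom the top-level agents noticeably affect. These agents then seek a move that changes $F_a$ by $-\rho_as_a$. An agent may never learn that others object to a candidate move. Lemma 1 will show that this is harmless, because the objection can then be resolved without that agent.

### 3.3 Convergence Results

**Lemma 1** *Let $\Phi:\mathcal C_W(A)\to\mathbb R^n$ be continuous with $|\Phi(v)-\Phi(v')|\ge|v-v'|/\kappa$. Let $\gamma\ge0$ satisfy $|\Phi_a(v)|\le\gamma$ for all $a\notin W$ and all $v$. If $A/\kappa>\max\{|\Phi(0)|,2\gamma\}$, then $\Phi_W(v)=0$ for some $v$. In particular, $|\Phi(v)|\le\gamma$ at that point.*

*Proof:* See Section 6.2. □

Taking $W=\{1,\dots,n\}$ and $A$ large shows that $F$ has a zero under Assumptions 2–3. This zero $\mathbf x^*$ is unique by (3), and by convexity it is the unique Nash equilibrium. Write $\zeta^*=\zeta^q(\mathbf x^*)$.

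Let $V=\|F(\mathbf x)\|_1+\|e\|$, evaluated at the start of an epoch, and let $V^+$ be its value at the end.

**Lemma 2** *Let Assumption 1 hold and $\delta\le\delta^*$. Suppose that, on the cube $|\mathbf x-w|\le8\kappa^3\bar\rho$, (3) holds and $\zeta^q$ is $L$-Lipschitz. For Rule II, suppose also that $F$ is $\mathcal C^1$ there with*

$$|(DF(\mathbf x)-DF(\mathbf x'))v|\le M|\mathbf x-\mathbf x'|\,|v| \tag{8}$$

*for all $v$, and that $\bar\rho\le\varepsilon/(8\kappa^2M)$ if $M>0$. Then*

$$V^+\le V-\frac{\min\{V/n,\bar\rho\}}{2R}+\Gamma c_1\nu. \tag{9}$$

*Throughout the epoch, $|\mathbf x(t)-w|+\|e(t)\|\le C(V+\nu)$, where $C$ depends only on $n,\kappa,L$ and the graphs.*

*Proof:* See Section 6.3. □

**Theorem 1** *Let Assumptions 1–3 hold. Use Rule I with $\bar\rho=\infty$ and $\delta\in(0,\delta^*]$. There are $C,\alpha>0$, depending only on $n,\kappa,L,\delta$ and the graphs, such that for every initial state and all $t\ge0$,*

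$$|\mathbf x(t)-\mathbf x^*|+\|\zeta(t)-\zeta^*\|\le C\exp(-\alpha t)\big(|\mathbf x(0)-\mathbf x^*|+\|\zeta(0)-\zeta^*\|\big)+C\nu. \tag{10}$$

*An epoch has $(n\kappa)^{O(n)}$ slots.*

*Proof:* See Section 6.4. □

Global Lipschitz bounds are not assumed in [1]. The next result dispenses with them.

**Corollary 1** *Let Assumption 1 hold, let the local gradients be locally Lipschitz, and let $\nu=0$. Use Rule I.*

*(a) Suppose that $F$ is a homeomorphism of $\mathbb R^n$ with a locally Lipschitz inverse, and let $\mathbf x^*$ be its zero. For every $\Delta>0$ there are $\kappa,\bar\rho,\delta^*$ such that, for each $\delta\le\delta^*$, an estimate of the form (10) holds whenever $\|(\mathbf x(0),\zeta(0))\|\le\Delta$.*

*(b) Suppose only that $F(\mathbf x^*)=0$ and that (3) holds near $\mathbf x^*$. Then $(\mathbf x^*,\zeta^*)$ is locally exponentially stable for all sufficiently small $\bar\rho$ and $\delta$.*

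*Proof:* See Section 6.4. □

**Remark 2** *The hypotheses of [1, Theorem 2] imply those of (a), since a continuous strongly monotone map has a Lipschitz inverse on $\mathbb R^n$. The hypotheses of [1, Theorem 1] imply those of (b), since a strictly diagonally dominant Jacobian is nonsingular.*

With more smoothness, Rule II avoids the exponentially long epoch. Let $V_k$ be the value of $V$ after $k$ epochs.

**Theorem 2** *Let Assumptions 1–3 hold, and let $F$ be $\mathcal C^1$ and satisfy (8) on $\mathbb R^n$. Use Rule II with $\delta\le\delta^*$. Let $\bar\rho$ be the largest power of $R$ not exceeding $\varepsilon/(8\kappa^2M)$, or $\infty$ if $M=0$. Suppose that $\nu\le\bar\rho/(4R\Gamma c_1)$. Then an epoch has $O(n^4\log(n\kappa))$ slots and, for every initial state,*

$$V_k\le\Big(1-\frac1{2nR}\Big)^{k-k_0}V_0+2nR\Gamma c_1\nu\qquad\text{for all }k\ge k_0=\Big\lceil\frac{4RV_0}{\bar\rho}\Big\rceil. \tag{11}$$

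*In particular, if $\nu=0$ and $0<\sigma\le V_0$, then $|\mathbf x-\mathbf x^*|\le\sigma$ at the start of every epoch after*

$$(n\kappa)^{O(1)}\big(1+MV_0+\log(V_0/\sigma)\big)$$

*slots.*

*Proof:* See Section 6.5. □

Finally, Assumption 3 is necessary in the following sense. The *tilt* of a game by $\xi\in\mathbb R^n$ has the costs $f_{ij}-\xi_i^T\mathbf x_i$, which replaces $F$ by $F-\xi$. Theorem 1 applies to all tilts with the same strategy and constants.

**Proposition 1** *Let Assumption 2 hold. Consider any deterministic strategy, possibly centralized, that starts from a fixed state and depends on the tilt only through the measured gradients. Suppose that for some $C>0$,*

$$\limsup_{t\to\infty}|\mathbf x(t)-\mathbf x^*|\le C\nu$$

*for every tilt, every Nash equilibrium $\mathbf x^*$ of the tilted game, every $\nu\ge0$ and every disturbance bounded by $\nu$. Then Assumption 3 holds.*

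*Proof:* See Section 6.6. □

## 4 An Example

Consider three coalitions with two linked agents each, and read coalition indices modulo 3. With $\psi(y)=y+\max\{y,0\}$, let

$$f_{i1}=x_{i1}^2-6x_{i2}\,\psi(x_{i-1,2}),\qquad f_{i2}=x_{i2}^2-6x_{i1}\,\psi(x_{i-1,1}).$$

Each $f_i$ is strongly convex in $\mathbf x_i$, and $F_{ij}(\mathbf x)=x_{ij}-3\psi(x_{i-1,j})$. The slopes of $\psi$ lie in $[1,2]$, so

$$2|\mathbf x-\mathbf x'|\le|F(\mathbf x)-F(\mathbf x')|\le7|\mathbf x-\mathbf x'|.$$

Theorem 1 applies with $\kappa=7$ and makes $\mathbf x^*=0$ globally exponentially stable, although $F$ is not differentiable there.

Gradient play $\dot x_{ij}=-k_{ij}F_{ij}(\mathbf x)$ fails for every choice of positive gains. The positive orthant is invariant, and on it

$$\frac{d}{dt}\sum_{i,j}\frac{x_{ij}}{k_{ij}}=5\sum_{i,j}x_{ij},$$

so every positive initial state diverges. If instead $\psi(y)=y$, gradient play still diverges, and Theorem 2 applies with $\kappa=4$ and $M=0$.

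## 5 Conclusion

For convex N-coalition games with Lipschitz local gradients, a Lipschitz inverse of the pseudo-gradient suffices for global exponential Nash equilibrium seeking by synchronized, labeled agents. It is also necessary for a linear noise gain under all tilts. A Lipschitz Jacobian makes the number of steps polynomial. The constants are conservative, and it is not determined here whether the exponentially long epoch of Rule I can be avoided without this extra smoothness.

## 6 Appendix

### 6.1 Preliminaries

The estimator facts in Section 3.2 are from [1, Section 3.2 and Lemma 1], and they need no smoothness. The block of $H$ for one coalition has the form

$$\begin{bmatrix}-X&-Y\\Y^T&0\end{bmatrix},$$

where $X$ is positive definite and, by connectivity, $Y$ has full column rank. For a unit eigenvector $(g,y)$, the eigenvalue has real part $-g^*Xg$. This is negative, since $g=0$ would force $y=0$. At a steady state of (4), $g_{ijk}$ does not depend on $j$, and summing the first equation over $j$ gives $g_{ijk}=F_{ik}(\mathbf x)$.

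**Lemma 3** (Borsuk, see [18, §§3–4]) *Let $\Omega\subset\mathbb R^p$ be a bounded, open, symmetric neighborhood of $0$. A continuous odd map $\bar\Omega\to\mathbb R^p$ without zeros on $\partial\Omega$ has odd degree. Hence every map joined to it by a homotopy without zeros on $\partial\Omega$ has a zero in $\Omega$.*

### 6.2 Proof of Lemma 1

The argument adapts the classical proof of invariance of domain [18]. The case $W=\emptyset$ is trivial, so let $W\ne\emptyset$.

If $|v-v'|=A$, then $|\Phi(v)-\Phi(v')|\ge A/\kappa>2\gamma$. The coordinates outside $W$ differ by at most $2\gamma$, so

$$|\Phi_W(v)-\Phi_W(v')|\ge A/\kappa>|\Phi_W(0)|.$$

Consequently, for $|v|=A$ and $\mu\in[0,1]$, neither

$$\Phi_W(v)-\mu\Phi_W(0)\qquad\text{nor}\qquad\Phi_W\Big(\frac{v}{1+\mu}\Big)-\Phi_W\Big(\frac{-\mu v}{1+\mu}\Big)$$

vanishes. Together these homotopies join $\Phi_W$ to the odd map $\Phi_W(v/2)-\Phi_W(-v/2)$. Lemma 3, applied in $\mathbb R^W$, gives a zero of $\Phi_W$. □

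### 6.3 Proof of Lemma 2

Let $e_0$ be the estimator error at the start of the epoch. Put

$$\eta=\theta\|e_0\|+c_1\nu,\qquad \rho=\ell(|r|),\qquad \beta=36n^2\kappa^3\varepsilon<\tfrac1{10}.$$

Thus $\rho$ is the largest level after Step 1, and $|r-F(w)|\le\eta$ by (7).

**Part 1: levels do not escalate.** Let $\rho'$ be any power of $R$ with $\rho'\ge\rho$ and $\eta\le\varepsilon\rho'/4$. The claim is that, during the whole epoch,

$$\rho_a\le\rho',\qquad|\mathbf x-w|\le8\kappa^3\rho',\qquad\|e\|\le\varepsilon\rho'/2\ \text{ at the ends of slots}. \tag{12}$$

This holds in Step 1. Proceed by induction over the slots. While the levels are at most $\rho'$, every played point is within $(2\kappa+6\kappa^3)\rho'\le8\kappa^3\rho'$ of $w$. So each displacement is at most $16\kappa^3\rho'$. Since $\theta\le1/(2\Gamma)$ implies $17\kappa^3\theta\le\varepsilon/4$, (7) gives

$$\|e_{\rm end}\|\le17\kappa^3\theta\rho'+c_1\nu\le\varepsilon\rho'/2.$$

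In Step 2, $D_a\le6\kappa^4\rho'+\varepsilon\rho'<4\varepsilon R\rho'$, so no new level exceeds $\rho'$. This proves (12). Levels never exceed $\bar\rho$ either, so play stays in the cube on which the hypotheses hold.

In Parts 2–6, assume that $\rho>0$ and $\eta\le\varepsilon\rho/4$. Then (12) holds with $\rho'=\rho$. Call the agents of level $\rho$ the *top agents*, and let $S$ be their set after Step 2.

**Part 2: what a wave certifies.** Define

$$G(u)=\frac{F(w+\rho u)-F(w)}{\rho}\ \ \text{for Rule I},\qquad G(u)=Bu,\ \ B=DF(w),\ \ \text{for Rule II}.$$

In both cases $G(0)=0$, and $G$ satisfies (3) for $|u|\le8\kappa^3$.

Suppose that each current top agent $b$ plays $w_b+\rho u_b$, and set $u_b=0$ for the others. Then the reading $y_a$ of any agent satisfies

$$\Big|\frac{y_a-F_a(w)}{\rho}-G_a(u)\Big|\le\varepsilon. \tag{13}$$

Indeed, the estimator contributes at most $\varepsilon/2$. The other agents have levels at most $\rho/R$ and contribute at most $8\kappa^4/R=\varepsilon/4$. In Rule II, $|u|\le2\kappa$, so the linearization contributes at most $2M\kappa^2\rho\le\varepsilon/4$.

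Consider a wave at $u$. Let $W_k\subseteq S$ be the top agents that are awake during sweep $k$, and put

$$\mu_a(W)=\max_{v\in U}|G_a(u_S+v_W)-G_a(u_S)|.$$

By (13), the largest deviation that agent $a$ observes in sweep $k$ is within $2\varepsilon\rho$ of $\rho\mu_a(W_k)$. Two facts follow.

*(i) If no top agent is a starter, no top agent wakes.* The observed deviations are at most $2\varepsilon\rho$, which is below every threshold.

*(ii) If $W$ is the final set of awake top agents, then $\mu_a(W)\le6n\varepsilon$ for all $a\in S\setminus W$.* By (i), it suffices to treat $W_1\ne\emptyset$. At most $n-1$ agents can join, so after some sweep $k\le n$ no top agent joins. Every sleeping top agent then has $\mu_a(W_k)<(4k+2)\varepsilon$. While the awake set remains $W_k$, its observed deviations stay below $4(k+1)\varepsilon\rho$, and hence below all later thresholds. So $W=W_k$, which proves (ii).

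Fact (ii) extends to a whole cube:

$$|G_a(u_S+v)-G_a(u_S)|\le\beta\qquad\big(a\in S\setminus W,\ v\in\mathcal C_W(6\kappa^3)\big). \tag{14}$$

For Rule I, passing to a nearest grid point costs at most $\varepsilon$. For Rule II, (ii) says that $|B_{ab}|\le6n\varepsilon$ for $b\in W$, and summing over $b$ gives (14).

The same argument applies to Step 2, with $u=0$ and with "top" in place of "awake". There the top set is initially nonempty, and an agent outside it joins after sweep $k$ exactly when $D_a\ge4k\varepsilon\rho$. Therefore

$$|G_a(v)|\le\beta\qquad\big(a\notin S,\ v\in\mathcal C_S(6\kappa^3)\big). \tag{15}$$

**Part 3: the desired move.** Let $\tau=-s_S$, with $s$ taken after Step 2. By (15), Lemma 1 applies to $G-\tau$ on $\mathcal C_S(2\kappa)$ with $\gamma=\beta$. It gives $u^*\in\mathcal C_S(2\kappa)$ with

$$G_S(u^*)=\tau,\qquad|G(u^*)-\tau|\le\beta. \tag{16}$$

*Claim.* Let $|u|\le2\kappa$ and $W\subseteq S$, and suppose that

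$$|G_a(u_S+v)-\tau_a|\le2\beta\qquad\big(a\in S\setminus W,\ v\in\mathcal C_W(4\kappa^3)\big). \tag{17}$$

Then $|u_a-u_a^*|\le3\kappa\beta$ for all $a\in S\setminus W$.

To prove it, put $\Phi(v)=G(u_S+v)-\tau$ on $\mathcal C_W(4\kappa^3)$. By (15) and (17), $|\Phi_a|\le2\beta$ for every $a\notin W$. Also $|\Phi(0)|\le2\kappa^2+1<4\kappa^2$. Lemma 1 gives $v$ with $|\Phi(v)|\le2\beta$. By (16) and (3), $|u_S+v-u^*|\le3\kappa\beta$. The Claim follows because $v$ vanishes outside $W$.

Parts 4 and 5 show that both rules achieve

$$|\hat u_a-u_a^*|\le3\kappa\beta\qquad(a\in S). \tag{18}$$

**Part 4: Rule I.** Some candidate $u$ is within $\varepsilon/\kappa$ of $u^*$. For it, $|G_a(u_S)-\tau_a|\le\varepsilon$ on $S$. By (13), no top agent is a starter, and by (i) none wakes. So every top agent stores a value at least once.

Now consider any candidate $u$, and let $W$ be the final set of awake top agents. An agent $a\in S\setminus W$ was not a starter, so $|G_a(u_S)-\tau_a|\le5\varepsilon\le\beta$. With (14), this gives (17). By the Claim, every value that a top agent stores satisfies (18).

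**Part 5: Rule II.** Let $b\in S$. By (13) and $|B_{bc}|\le\kappa$, the entry $\hat B_{bc}$ is within $3\varepsilon$ of $B_{bc}$ if $c\in S$, and within $3\varepsilon$ of $0$ otherwise. Hence

$$\Big|\sum_c\hat B_{bc}u_c-G_b(u_S)\Big|\le6n\kappa\varepsilon\qquad(|u|\le2\kappa). \tag{19}$$

Fix $a\in S$. By (i), every record that $a$ accepts comes from a top agent and is correct. By (16) and (19), $u^*$ satisfies (6), so that system is feasible. Let $u$ be the solution that $a$ selects.

For $b,c\in S$, draw an arc from $c$ to $b$ if $|B_{bc}|>6n\varepsilon$. Let $T\subseteq S$ consist of $a$ and all agents with a directed path to $a$. By (ii), no arc leaves the final set of awake top agents of a wave. So every wave started by $b\in T$ reaches $a$, and by (i), $a$ accepts the record of $b$. Then (6) and (19) give

$$|G_b(u_S)-\tau_b|\le12n\kappa\varepsilon\le\beta\qquad(b\in T).$$

No arc leads from $W=S\setminus T$ into $T$. Hence $|G_b(v)|\le24n^2\kappa^3\varepsilon\le\beta$ for $b\in T$ and $v\in\mathcal C_W(4\kappa^3)$. Since $G$ is linear, (17) holds, and the Claim gives (18) for $a$.

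**Part 6: decrease of the residual.** Put $u^+=(w^+-w)/\rho$. For $a\notin S$, $u^*_a=0$ and $|u_a^+|\le2\kappa/R\le3\kappa\beta$. Together with (18), this gives $|u^+-u^*|\le3\kappa\beta$. By (16), $|G(u^+)-\tau|\le4\kappa^2\beta$. Including the linearization error of Rule II,

$$\|F(w^+)-F(w)-\rho\tau\|_1\le n(4\kappa^2\beta+\varepsilon)\rho\le145n^3\kappa^5\varepsilon\rho\le\rho/4.$$

The entry $\tau_a$ is nonzero exactly when $a$ was already a top agent after Step 1, and there is at least one such agent. For it, $|r_a|\ge\rho$, so $s_aF_a(w)\ge(1-\varepsilon/2)\rho$ and

$$|F_a(w)+\rho\tau_a|\le|F_a(w)|-(1-\varepsilon)\rho.$$

Since the final estimator error is at most $\varepsilon\rho/2$,

$$V^+\le\|F(w)\|_1-\rho/2. \tag{20}$$

**Part 7: large errors and conclusion.** If $\rho=\eta=0$, then $V=\nu=0$ and nothing moves. The remaining case is $\eta>\varepsilon\rho/4$. Apply Part 1 with the smallest power $\rho'$ of $R$ that is at least $4\eta/\varepsilon$. Then $\rho\le\rho'\le4R\eta/\varepsilon$ and $|w^+-w|\le2\kappa\rho'$. Hence

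$$V^+\le\|F(w)\|_1+2n\kappa^2\rho'+\frac{\varepsilon\rho'}2\le\|F(w)\|_1-\frac\rho2+\frac{12n\kappa^2R}{\varepsilon}\,\eta.$$

By (20), the last bound holds in every case. Moreover,

$$\rho\ge\frac{\min\{|r|,\bar\rho\}}R\ge\frac{\min\{\|F(w)\|_1/n,\bar\rho\}}R-\eta.$$

Using $\Gamma\eta\le\|e_0\|/2+\Gamma c_1\nu$, it follows that

$$V^+\le V-\frac{\min\{\|F(w)\|_1/n,\bar\rho\}}{2R}-\frac{\|e_0\|}2+\Gamma c_1\nu.$$

This implies (9), because $\min\{V/n,\bar\rho\}\le\min\{\|F(w)\|_1/n,\bar\rho\}+\|e_0\|$.

In both cases, (12) was used with $\rho'\le\max\{\rho,4R\eta/\varepsilon\}$, where $\rho\le V+\eta$ and $\eta\le V+c_1\nu$. The bound inside the epoch follows from (12) and the within-slot form of (7). □

### 6.4 Proofs of Theorem 1 and Corollary 1

With $\bar\rho=\infty$, iterating (9) gives

$$V_k\le\Big(1-\frac1{2nR}\Big)^kV_0+2nR\Gamma c_1\nu.$$

At every time,

$$\frac{|\mathbf x-\mathbf x^*|}{\kappa}\le\|F(\mathbf x)\|_1\le n\kappa|\mathbf x-\mathbf x^*|,\qquad\big|\,\|\zeta-\zeta^*\|-\|e\|\,\big|\le L|\mathbf x-\mathbf x^*|.$$

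So $V$ is equivalent to the left side of (10), and Lemma 2 controls the state inside each epoch. This proves (10) with $\alpha=\delta/(2nRK)$, where $K$ is the number of slots per epoch. The set $U$ has $p=(12\kappa^4/\varepsilon+1)^n$ elements, so

$$K\le2+np+p(1+np)=(n\kappa)^{O(n)}.$$

Theorem 1 follows.

For Corollary 1(a), choose $c>0$ with $V_0\le c$ for all the given initial states. The set $\Omega=\{\mathbf x:\|F(\mathbf x)\|_1\le c\}$ is compact. Choose $\kappa$ and $L$ valid on its closed 1-neighborhood in the maximum norm, and take $\bar\rho\le1/(8\kappa^3)$. Whenever $V\le c$, the point $w$ lies in $\Omega$, and Lemma 2 gives

$$V^+\le\Big(1-\frac{\min\{1/n,\bar\rho/c\}}{2R}\Big)V. \tag{21}$$

Thus $V\le c$ persists, and the proof ends as before.

For (b), let $\kappa$ and $L$ be valid on $|\mathbf x-\mathbf x^*|\le2h$, and take $\bar\rho\le h/(8\kappa^3)$ and $c=h/\kappa$. If $|w-\mathbf x^*|\le h$ and $V\le c$, the epoch stays in that cube and (21) holds. Then $|w^+-\mathbf x^*|\le\kappa V^+\le h$, so the argument repeats. □

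### 6.5 Proof of Theorem 2

A wave of Rule II has $1+n^2$ slots. There are $n$ records of $O(n\log(n\kappa))$ bits and two waves per bit. The rest of the epoch takes $O(n^2)$ slots, which gives the stated length.

The noise bound says that $\Gamma c_1\nu\le\bar\rho/(4R)$. While $V\ge n\bar\rho$, (9) therefore decreases $V$ by at least $\bar\rho/(4R)$ per epoch. So $V<n\bar\rho$ is reached after at most $k_0$ epochs, at a value no larger than $V_0$. From then on,

$$V^+\le\Big(1-\frac1{2nR}\Big)V+\Gamma c_1\nu<n\bar\rho,$$

and iteration gives (11). The last statement follows from $|w-\mathbf x^*|\le\kappa V$, the bound $k_0\le1+32\kappa^2R^2MV_0/\varepsilon$, and (5). □

### 6.6 Proof of Proposition 1

Fix $\mathbf x,\mathbf x'$ and put $\xi=F(\mathbf x)$ and $\xi'=F(\mathbf x')$. By convexity, $\mathbf x$ and $\mathbf x'$ are Nash equilibria of the games tilted by $\xi$ and $\xi'$, respectively.

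Run the strategy without disturbance on the tilt $\xi'$. Its actions converge to $\mathbf x'$. The same measurements arise in the tilt $\xi$ under the constant disturbance $d_{ij}=\xi_i-\xi'_i$, for which $\nu=|\xi-\xi'|$. Hence

$$|\mathbf x'-\mathbf x|\le C\,|F(\mathbf x)-F(\mathbf x')|.$$

Since $\mathcal P$ is obtained from $F$ by a fixed positive diagonal scaling, (2) follows. □
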